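# A multiplier-free proof of higher-order symmetric duality for a class of multiobjective fractional programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Gao Ying's strong duality theorem for higher-order symmetric multiobjective fractional programs, apart from one clause, which we show to be false. Under Ying's vanishing and nondegeneracy conditions, a weakly efficient primal solution yields a dual feasible solution with the same value. The proof uses one invertible linear map in place of the Fritz John conditions. Under the hypotheses of weak duality, this dual solution is efficient, and it is properly efficient relative to bounded subsets of the dual feasible set. An example satisfying all the original hypotheses shows that it need not be properly efficient on the whole feasible set.

**Mathematics Subject Classification (2010)** 90C29; 90C32; 90C46.

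**Keywords:** Higher-order symmetric duality, multiobjective fractional programming, feasible directions, proper efficiency.

## Introduction

The study of symmetric dual programs goes back to Dorn [1] and Dantzig et al. [2]. The constraints considered here are of the type proposed by Mond and Weir [3]. Chen [4] treated higher-order multiobjective pairs containing support functions. Agarwal et al. [5] filled gaps in that work, and Debnath et al. [6] weakened the hypotheses of a related strong duality theorem. Ying [7] extended Chen's pair to fractional objectives, and Kaur and Sharma [8] later studied fractional pairs over cones. The strong duality proofs known to us for such pairs begin with a multiplier rule. In [7, Theorem 3.2], the main result of that paper, the rule produces twelve relations in five groups of multipliers, which must then be eliminated.

In this paper, we argue directly in the primal problem. The nondegeneracy hypotheses allow the derivatives of all the objectives and of the vector constraint to be prescribed at will. Hence any first-order decrease of a certain scalar function can be turned into a feasible decrease of every objective. That function is therefore stationary, and the dual solution can be read off from this. No multiplier rule, normal cone or subdifferential calculus is needed. Weak efficiency of the primal solution suffices, and the positivity hypothesis (b) of [7] is not used.

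One clause of [7, Theorem 3.2] cannot be proved: Example 3.1 shows that the dual solution need not be *properly* efficient. We prove all the other assertions, including efficiency. We also recover proper efficiency when certain weights have bounded ratios, and in particular on bounded sets. Boundedness plays a similar role in linear fractional problems; see Choo [9] and Huong and Yen [10].

The ingredients have earlier sources. Freezing the ratios is Dinkelbach's device [11], and strictly feasible directions are familiar from Mangasarian and Fromovitz [12]. The invertibility argument is the usual one for saddle point matrices [13], and its use of definiteness and independence parallels the elimination in [7]. The matrices $T_i$ below solve an elementary case of the dissipative mapping problem [14]. The proof of weak duality is a rearrangement of Ying's. No result from these papers is assumed.

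## Preliminaries

For vectors, $x\leqq y$ and $x<y$ are understood componentwise, and $x\le y$ means $x\leqq y$ and $x\ne y$. The letter $e$ denotes a vector of ones.

The support function $s(x|C)=\max_{w\in C}x^Tw$ of a nonempty compact convex set is finite, convex and positively homogeneous. In particular, it has one-sided directional derivatives. If $s(\cdot|C)\geqq0$, then $0\in C$, because the point $w\in C$ of least norm satisfies $s(-w|C)=-\|w\|^2$.

**Definition 2.1.** Consider a feasible point of a vector minimization problem, with value $\bar S$. It is *weakly efficient* if no feasible value satisfies $S<\bar S$, and *efficient* if none satisfies $S\le\bar S$. It is *properly efficient* [15] if there is $M>0$ such that, for every feasible value $S$ and every $i$ with $S_i<\bar S_i$, some $j$ satisfies
$$\bar S_i-S_i\leqq M(S_j-\bar S_j).$$
Each of these properties implies the preceding one. Proper efficiency *relative to a subset* restricts the competing points to that subset. For maximization, apply the definitions to the negative of the objective.

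**Definition 2.2** ([7]). Let $F_{x,u}:\mathbb R^n\to\mathbb R$ be sublinear for each $(x,u)$, let $\alpha=\alpha(x,u)>0$ and $\rho\in\mathbb R$, and let $d$ be real valued. A differentiable function $\varphi$ is *higher-order $(F,\alpha,\rho,d)$-convex at $u$ with respect to $h$* if, for all $x$ and $p$,
$$\varphi(x)-\varphi(u)\geqq F_{x,u}\big(\alpha(\nabla\varphi(u)+\nabla_ph(u,p))\big)+h(u,p)-p^T\nabla_ph(u,p)+\rho d^2(x,u).$$

As in [7], the sublinear functionals are required to satisfy
$$F_{x,u}(a)\geqq-u^Ta\quad\text{whenever }a\geqq0.\tag{1}$$

## Higher-order symmetric duality

For $i=1,\dots,k$, let $C_i,E_i\subset\mathbb R^n$ and $D_i,F_i\subset\mathbb R^m$ be nonempty compact convex sets. Let $f_i(x,y)$, $g_i(x,y)$, $H_i(x,y,p_i)$, $G_i(x,y,p_i)$, $\Phi_i(u,v,q_i)$ and $\Psi_i(u,v,q_i)$ be twice differentiable real functions, where $x,u,q_i\in\mathbb R^n$ and $y,v,p_i\in\mathbb R^m$. At $(x,y,p_i)$, put
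$$\begin{aligned}
P_i&=f_i+s(x|C_i)-y^Tz_i+H_i-p_i^T\nabla_{p_i}H_i,& A_i&=\nabla_yf_i-z_i+\nabla_{p_i}H_i,\\
Q_i&=g_i-s(x|E_i)+y^Tr_i+G_i-p_i^T\nabla_{p_i}G_i,& B_i&=\nabla_yg_i+r_i+\nabla_{p_i}G_i.
\end{aligned}$$
At $(u,v,q_i)$, put
$$\begin{aligned}
P_i^*&=f_i-s(v|D_i)+u^Tw_i+\Phi_i-q_i^T\nabla_{q_i}\Phi_i,& A_i^*&=\nabla_xf_i+w_i+\nabla_{q_i}\Phi_i,\\
Q_i^*&=g_i+s(v|F_i)-u^Tt_i+\Psi_i-q_i^T\nabla_{q_i}\Psi_i,& B_i^*&=\nabla_xg_i-t_i+\nabla_{q_i}\Psi_i.
\end{aligned}$$
The programs of [7] are the following.

**(MFP)** Minimize $S$ over $(x,y,S,z,r,\lambda,p)$ subject to
$$P_i=S_iQ_i,\qquad c:=\sum_i\lambda_i(A_i-S_iB_i)\leqq0,\qquad y^Tc\geqq0,$$
$$\lambda>0,\quad\lambda^Te=1,\quad z_i\in D_i,\quad r_i\in F_i.$$

**(MFD)** Maximize $W$ over $(u,v,W,w,t,\lambda,q)$ subject to
$$P_i^*=W_iQ_i^*,\qquad c^*:=\sum_i\lambda_i(A_i^*-W_iB_i^*)\geqq0,\qquad u^Tc^*\leqq0,$$
$$\lambda>0,\quad\lambda^Te=1,\quad w_i\in C_i,\quad t_i\in E_i.$$

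We keep the standing assumption of [7] that $P_i,P_i^*\geqq0$ and $Q_i,Q_i^*>0$ at feasible points. Thus $S,W\geqq0$.

**Theorem 3.1** (*Weak duality*). Take feasible points of (MFP) and (MFD) with the same $\lambda$. Let $F$ and $K$ satisfy (1), and suppose that for every $i$:

- $f_i(\cdot,v)+(\cdot)^Tw_i$ and $-g_i(\cdot,v)+(\cdot)^Tt_i$ are higher-order $(F,\alpha,\rho_i,d_i)$-convex at $u$ with respect to $\Phi_i$ and $-\Psi_i$, respectively;
- $-f_i(x,\cdot)+(\cdot)^Tz_i$ and $g_i(x,\cdot)+(\cdot)^Tr_i$ are higher-order $(K,\bar\alpha,\bar\rho_i,\bar d_i)$-convex at $y$ with respect to $-H_i$ and $G_i$, respectively;
- $g_i(x,v)+v^Tr_i-s(x|E_i)>0$.

Suppose also that
$$\sum_i\lambda_i\big((1+W_i)\rho_id_i^2(x,u)+(1+S_i)\bar\rho_i\bar d_i^2(v,y)\big)\geqq0.\tag{2}$$
Then the weights $\theta_i=g_i(x,v)+v^Tr_i-x^Tt_i$ are positive, and
$$\sum_i\lambda_i\theta_i(S_i-W_i)\geqq0.\tag{3}$$
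In particular, $S\le W$ is impossible.

**Proof.** Positivity follows from $x^Tt_i\leqq s(x|E_i)$. Put $\psi_i=f_i(x,v)+x^Tw_i-v^Tz_i$. The four convexity assumptions and the definition of a support function give
$$\begin{aligned}
\psi_i-P_i^*&\geqq\alpha F_{x,u}(A_i^*)+\rho_id_i^2,& Q_i^*-\theta_i&\geqq\alpha F_{x,u}(-B_i^*)+\rho_id_i^2,\\
P_i-\psi_i&\geqq\bar\alpha K_{v,y}(-A_i)+\bar\rho_i\bar d_i^2,& \theta_i-Q_i&\geqq\bar\alpha K_{v,y}(B_i)+\bar\rho_i\bar d_i^2.
\end{aligned}$$
Weight the first row by $\lambda_i,\lambda_iW_i$ and the second by $\lambda_i,\lambda_iS_i$, and sum. Sublinearity, (2) and (1) yield
$$\sum_i\lambda_i\theta_i(S_i-W_i)\geqq\alpha F_{x,u}(c^*)+\bar\alpha K_{v,y}(-c)\geqq-\alpha u^Tc^*+\bar\alpha y^Tc\geqq0.\qquad\square$$

The hypotheses of the next theorem carry their labels from [7]. The omitted hypothesis (b) says that every $P_i$ is positive at the given point.

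**Theorem 3.2** (*Strong duality*). Let $\bar\omega=(\bar x,\bar y,\bar S,\bar z,\bar r,\bar\lambda,\bar p)$ be a weakly efficient solution of (MFP), and fix $\lambda=\bar\lambda$ in (MFD). Define the functions
$$\phi_i=f_i-\bar S_ig_i,\qquad h_i=H_i-\bar S_iG_i,\qquad a_i=A_i-\bar S_iB_i,\qquad b_i=\nabla_yh_i-\nabla_{p_i}h_i,$$
and let a bar denote evaluation at $\bar\omega$. Assume:

(a) For every $i$, the quantities $H_i$, $G_i$, their gradients in $x$, $y$ and $p_i$, and $\Phi_i$, $\Psi_i$, $\nabla_{q_i}\Phi_i$, $\nabla_{q_i}\Psi_i$ vanish at $(\bar x,\bar y,0)$.

(c)(i) Every matrix $\nabla_{p_ip_i}h_i(\bar x,\bar y,\bar p_i)$ is nonsingular.

(c)(ii) The matrix $\sum_i\bar\lambda_i\nabla_{yy}\phi_i(\bar x,\bar y)$ is positive definite and all $\bar p_i^T\bar b_i\geqq0$, or it is negative definite and all $\bar p_i^T\bar b_i\leqq0$.

(c)(iii) The vectors $\bar a_1,\dots,\bar a_k$ are linearly independent.

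Then $\bar p=0$, and there are $\bar w_i\in C_i$ and $\bar t_i\in E_i$ such that $\omega^*=(\bar x,\bar y,\bar S,\bar w,\bar t,\bar\lambda,0)$ is feasible for (MFD). Its objective value equals that of $\bar\omega$.

Suppose further that the hypotheses of Theorem 3.1 hold for $\bar\omega$ and each dual feasible point. Then $\omega^*$ is efficient. It is properly efficient relative to every subset of the dual feasible set on which the ratios $\theta_j/\theta_i$ are bounded, and these include all bounded subsets.

**Proof.** We may ignore the constraint $\lambda^Te=1$, since positive rescaling of $\lambda$ preserves $S$ and the other constraints. Near $\bar\omega$, regard $S_i=P_i/Q_i$ as a function of the remaining variables. Put
$$N_i=P_i-\bar S_iQ_i,\quad \pi_i=\nabla_{p_i}h_i,\quad \zeta_i=z_i+\bar S_ir_i,\quad U_i=C_i+\bar S_iE_i,\quad Z_i=D_i+\bar S_iF_i,$$
and let $a=\sum_i\lambda_ia_i$. Since $\bar S\geqq0$,
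$$N_i=\phi_i+s(x|U_i)-y^T\zeta_i+h_i-p_i^T\pi_i,\qquad a_i=\nabla_y\phi_i-\zeta_i+\pi_i,\tag{4}$$
$$S_i-\bar S_i=N_i/Q_i,\qquad c=a-\sum_i\lambda_i(N_i/Q_i)B_i.\tag{5}$$
A dot will denote the right derivative along a ray from $\bar\omega$ in the variables $(x,y,z,r,\lambda,p)$. As $\bar N_i=0$, (5) gives
$$\dot S_i=\dot N_i/\bar Q_i,\qquad\dot c=\dot a-\sum_i\bar\lambda_i\dot S_i\bar B_i.\tag{6}$$
By (c)(i), whatever the other velocities are, we can give $\dot\pi_i$ any value by choosing $\dot p_i$.

*Step 1. The derivatives $(\dot a,\dot N)$ can be prescribed.* Let $T_i=0$ if $\bar p_i=0$, and otherwise let
$$T_i=\frac{(\bar p_i^T\bar b_i)I+\bar p_i\bar b_i^T-\bar b_i\bar p_i^T}{\|\bar p_i\|^2}.$$
In both cases $\bar p_i^TT_i=\bar b_i^T$, because (a) gives $\bar b_i=0$ when $\bar p_i=0$. The last two terms of the numerator form a skew-symmetric matrix. Hence, by (c)(ii), the matrix $T=\sum_i\bar\lambda_i(\nabla_{yy}\phi_i+T_i)$ satisfies $\eta^TT\eta\ne0$ for all $\eta\ne0$.

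For $(\eta,\mu)\in\mathbb R^m\times\mathbb R^k$, call the direction with $x,z,r$ fixed and
$$\dot y=\eta,\qquad\dot\lambda=\mu,\qquad\dot\pi_i=T_i\eta$$
a *correction*. Along it, (4) gives
$$\dot N_i=(\bar a_i+\bar b_i)^T\eta-\bar p_i^TT_i\eta=\bar a_i^T\eta,\qquad\dot a=T\eta+\sum_i\mu_i\bar a_i.\tag{7}$$
If these all vanish, then $\eta^TT\eta=\eta^T\dot a=0$. So $\eta=0$, and then $\mu=0$ by (c)(iii). The linear map $(\eta,\mu)\mapsto(\dot a,\dot N)$ of $\mathbb R^{m+k}$ to itself is therefore bijective.

*Step 2. Every direction with $\dot y=0$, $\dot\lambda=0$, $\dot z_i\in D_i-\bar z_i$ and $\dot r_i\in F_i-\bar r_i$ satisfies*
$$\kappa:=\sum_i\bar\lambda_i\dot N_i\geqq0.\tag{8}$$
The only nonsmooth term in (4) depends on $x$ alone, and corrections keep $x$ fixed. Thus adding a correction to the given direction adds (7) to its derivatives. By Step 1 and (6), for each $\varepsilon>0$ we can choose the correction so that the combined direction has
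$$\dot S=-\varepsilon e,\qquad\dot c=-\varepsilon e.$$
Since $\bar c=\sum_i\bar\lambda_i\bar a_i$, computing $\sum_i\bar\lambda_i\dot N_i$ along the combined direction gives $\kappa+\bar c^T\eta=-\varepsilon\bar\lambda^T\bar Q$. The derivative of $y^Tc$ is therefore
$$\bar c^T\eta+\bar y^T\dot c=-\kappa-\varepsilon(\bar\lambda^T\bar Q+\bar y^Te).$$
If $\kappa<0$, this is positive for small $\varepsilon$. A short step then gives $S<\bar S$, $c<0$ and $y^Tc>0$, while keeping $\lambda>0$, $z_i\in D_i$ and $r_i\in F_i$. This contradicts weak efficiency.

*Step 3. The dual solution.* First move only $p_i$, with $\dot\pi_i=\bar p_i$. Then $\kappa=-\bar\lambda_i\|\bar p_i\|^2$, so (8) gives $\bar p_i=0$.

Next move only $(z_i,r_i)$. Then (8) says that $\bar y^T(\zeta_i-\bar\zeta_i)\leqq0$ for all $\zeta_i\in Z_i$. Thus $\bar y^T\bar\zeta_i=s(\bar y|Z_i)$.

Finally move only $x$. By (a), $\kappa$ is the directional derivative at $\bar x$ of the convex function $s(\cdot|\Gamma)$, where
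$$\Gamma=\sum_i\bar\lambda_i\big(\nabla_x\phi_i(\bar x,\bar y)+U_i\big).$$
By (8), $\bar x$ minimizes this function, and by homogeneity the minimum is $0$. Hence $0\in\Gamma$. That is, there are $\xi_i=\bar w_i+\bar S_i\bar t_i$, with $\bar w_i\in C_i$ and $\bar t_i\in E_i$, such that
$$\sum_i\bar\lambda_i\big(\nabla_x\phi_i(\bar x,\bar y)+\xi_i\big)=0.\tag{9}$$
Now $0=s(\bar x|\Gamma)=\sum_i\bar\lambda_i\big(s(\bar x|U_i)-\bar x^T\xi_i\big)$ is a sum of nonnegative terms, so each term vanishes. The equation $\bar N_i=0$ becomes
$$\phi_i(\bar x,\bar y)+\bar x^T\xi_i-s(\bar y|Z_i)=0.\tag{10}$$
By (a), equations (9) and (10) say that $c^*=0$ and $P_i^*=\bar S_iQ_i^*$ at $\omega^*$. So $\omega^*$ is feasible, with value $\bar S$.

*Step 4. Efficiency.* Under the further hypotheses, Theorem 3.1 excludes $\bar S\le W$, so $\omega^*$ is efficient. Consider dual feasible points at which all ratios $\theta_j/\theta_i$ are at most $\beta$. If $W_i>\bar S_i$, choose $j$ maximizing $\bar S_j-W_j$. By (3) this maximum is positive, and
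$$\bar\lambda_i(W_i-\bar S_i)\leqq\sum_{l\ne i}\bar\lambda_l\frac{\theta_l}{\theta_i}(\bar S_l-W_l)\leqq\beta(\bar S_j-W_j).$$
This is proper efficiency with $M=\beta/\min_i\bar\lambda_i$. With $\lambda$ fixed, the dual feasible set is closed, and the $\theta_i$ are continuous and positive on it. Their ratios are therefore bounded on its bounded subsets. $\square$

**Theorem 3.3** (*Converse duality*). Let $(\bar u,\bar v,\bar W,\bar w,\bar t,\bar\lambda,\bar q)$ be weakly efficient for (MFD), and fix $\lambda=\bar\lambda$ in (MFP). Put
$$\phi_i^*=\bar W_ig_i-f_i,\qquad h_i^*=\bar W_i\Psi_i-\Phi_i,\qquad a_i^*=\bar W_iB_i^*-A_i^*.$$
Assume that $\Phi_i$, $\Psi_i$, all their first derivatives, and $H_i$, $G_i$, $\nabla_{p_i}H_i$, $\nabla_{p_i}G_i$ vanish at $(\bar u,\bar v,0)$. Assume also that (c) holds at the given point for $\phi_i^*,h_i^*,a_i^*$, with $(u,q_i)$ in the role of $(y,p_i)$.

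Then $\bar q=0$, and $(\bar u,\bar v,\bar W,\bar z,\bar r,\bar\lambda,0)$ is feasible for (MFP) for some $\bar z,\bar r$. If the hypotheses of Theorem 3.1 hold for the given dual point and each primal feasible point, this solution is efficient. It is then properly efficient relative to every subset of the primal feasible set on which the ratios $\theta_j/\theta_i$ are bounded.

**Proof.** Put $N_i^*=\bar W_iQ_i^*-P_i^*$. The starred functions satisfy (4) and (5) with variables $(v,u,q)$ in place of $(x,y,p)$, objective $-W$, constraint vector $-c^*$, and
$$\zeta_i=w_i+\bar W_it_i,\qquad U_i=D_i+\bar W_iF_i,\qquad Z_i=C_i+\bar W_iE_i.$$
Steps 1–3 therefore give $\bar q=0$ and the analogues of (9) and (10), with $\xi_i=\bar z_i+\bar W_i\bar r_i$. These say that $c=0$ and $P_i=\bar W_iQ_i$ at the stated primal point. The remaining assertions follow from (3) as in Step 4. $\square$

We now show that the unrestricted proper efficiency asserted in [7, Theorem 3.2] can fail.

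**Example 3.1.** Let $n=1$ and $m=k=2$, and let all the sets $C_i,D_i,E_i,F_i$ be $\{0\}$. The function
$$f(y)=8+\sum_{j=1}^2\big(y_j-\exp(-y_j)\big)$$
is concave, has positive partial derivatives, and satisfies $f(0)=6$. For $i=1,2$, take the $C^2$ functions
$$f_i(x,y)=f(y),\qquad g_i(x,y)=\exp(y_i),\qquad G_i=\Psi_i=0,$$
$$H_i=f(y+p_i)-f(y)-p_i^T\nabla f(y),\qquad\Phi_i=q_i\sum_{j=1}^2\min\{v_j,0\}^3.$$

*The standing assumption holds.* All denominators are exponentials. At a primal feasible point,
$$c_j=\sum_i\lambda_i\,\partial_jf(y+p_i)-\lambda_jP_j\leqq0,$$
so $P_j>0$. In the dual, $c^*=\sum_j\min\{v_j,0\}^3$. Thus, for every admissible $\lambda$, dual feasibility means exactly that
$$v\geqq0,\qquad W_i=f(v)\exp(-v_i).$$
At such points $P_i^*=f(v)\geqq6$.

*The hypotheses of Theorem 3.1 hold for all feasible pairs.* Let $v^+$ be the componentwise positive part of $v$, and take
$$F_{x,u}(a)=-ua,\qquad K_{v,y}(a)=(v^+-y)^Ta,\qquad\alpha=\bar\alpha=1,$$
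$$\rho_i=0,\qquad d_i=0,\qquad\bar\rho_i=-1,\qquad\bar d_i^2(v,y)=\|v^+-v\|.$$
Both functionals satisfy (1). At dual feasible points $\bar d_i=0$, so (2) holds, and both convexity inequalities in the first variable read $0\geqq0$. The other two convexity inequalities hold for all $v,y,p\in\mathbb R^2$, because
$$f(v)\leqq f(v^+)\leqq f(y+p)+(v^+-y-p)^T\nabla f(y+p),$$
$$\exp(v_i)+\|v^+-v\|\geqq\exp(v_i^+)\geqq\exp(y_i)(1+v_i^+-y_i).$$
The remaining hypothesis is $\exp(v_i)>0$.

*Conditions (a), (b) and (c) hold.* Take $\bar x=0$, $\bar y=0$, $\bar p=0$, $\bar\lambda=(\frac12,\frac12)$ and $\bar S=(6,6)$. Then $\bar a_1=(-4,2)^T$ and $\bar a_2=(2,-4)^T$ are independent. Also $\bar c=(-1,-1)^T$, so the point is feasible. Condition (a) is immediate, and at this point
$$P_i=6,\qquad\nabla_{p_ip_i}h_i=-I,\qquad\sum_i\bar\lambda_i\nabla_{yy}\phi_i=-4I,\qquad\bar p_i^T\bar b_i=0.$$

*The primal point is properly efficient.* By (3), every primal feasible point, whatever its $\lambda$, satisfies
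$$\lambda_1S_1\exp(v_1)+\lambda_2S_2\exp(v_2)\geqq f(v)\quad\text{for all }v\geqq0.$$
Suppose that $\Delta_1=6-S_1>0$, and put $\Delta_2=S_2-6$. The choice $v=0$ gives $0<\lambda_1\Delta_1\leqq\lambda_2\Delta_2\leqq\Delta_2$. The choice $v=(1,0)$, where $f(v)>7$, gives $1\leqq18\lambda_1+\Delta_2$. Multiplying by $\Delta_1<6$, we obtain $\Delta_1\leqq24\Delta_2$. The same argument applies with the indices exchanged, so Definition 2.1 holds with $M=24$.

*No dual point is properly efficient.* Along the dual feasible points with $v=(\tau,0)$ and $\tau\to\infty$, we have $W_2=f(\tau,0)\to\infty$, while $W_1>0$. Compared with any fixed dual point, the gain in $W_2$ is unbounded and the loss in $W_1$ is bounded.

**Remark 3.1.** (1) The last paragraph of the proof of [7, Theorem 3.2] treats an arbitrarily large gain in one dual objective as a contradiction to weak duality. Example 3.1 shows that the two are compatible. The reason is that the weights $\theta_i$ in (3) vary with the dual point.

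(2) If $k=1$, or if $g_i\equiv1$, $E_i=\{0\}$ and $F_i=\{0\}$ for all $i$, then every ratio $\theta_j/\theta_i$ equals $1$. In these cases, which include the nonfractional pair, Theorem 3.2 gives proper efficiency on the whole dual feasible set under the hypotheses of weak duality.
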